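# Letting the Noise Do the Work: A Short Proof of the Sample-Size Bound for Private Auditing

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who sees only differentially private histograms of a platform's relevance scores faces both sampling error and privacy noise. Imana, Korolova and Heidemann showed that the noise raises the standard sample-size bound by a factor of at most 6.34, and about 4 for typical parameters. We give a simpler proof. It rests on one observation: the tail of the Laplace noise already supplies the exponential that a concentration argument needs. Each histogram bin is then handled by a single chain of inequalities, with no splitting of the error, no cited concentration inequality and no parameter to optimize. The proof gives the factor 4 for all parameters. A small refinement gives 16/7, and gives 1 when the privacy parameter is at least twice the fairness tolerance.

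## 1 Introduction

Social media platforms rank content using *relevance estimators*. Imana, Korolova and Heidemann [1] proposed auditing these estimators through noisy histograms of their scores, one per demographic group. Their Theorem 1 says how many participants such an audit needs.

Let $A$ be the set of groups, $Y$ the set of scores, $\alpha$ the fairness tolerance and $\delta$ the failure probability. Put

$$
n_0=\frac{2}{\alpha^2}\ln\frac{2|A||Y|}{\delta},
\qquad
n_1=\frac{8}{\alpha^2}\ln\frac{3|A||Y|}{\delta}.
$$

The non-private benchmark is $n_0$ qualified participants per group. The theorem says that, for a privacy parameter $\epsilon>\alpha/2$, a private audit has the same guarantee with $n_1$ participants, and that $S_{dp}=n_1/n_0\le 4\ln3/\ln2\approx6.34$.

Our first contribution is *a short, self-contained proof of this theorem* (§3). It shows directly that $4n_0$ participants suffice, which is fewer than $n_1$. Its key step is an instance of the randomized Markov inequality of Ramdas and Manole [2], with the privacy noise as the source of randomness. We prove that step in full.

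Our second contribution is to show that *the same argument covers every privacy level, including no privacy* (Appendix A). In particular, $n_0$ participants already suffice when $\epsilon\ge2\alpha$. The proof of the main theorem does not use this refinement.

## 2 The Case for a Single Error Term

The proof in [1] bounds the error of each noisy frequency by $\alpha/2$. It assigns $\alpha/4$ to sampling error and $\alpha/4$ to noise, and most of its later steps follow from that division.

| Step | Proof in [1] | This proof |
|---|---|---|
| Divide the tolerance between two errors | Yes | No |
| Control the sample | Hoeffding's inequality | Convexity and $\cosh t\le e^{t^2/2}$ |
| Control the noise | Laplace tail | Laplace tail |
| Merge two different exponential bounds | Yes | Only one arises |
| Union bound over bins | Yes | Yes |
| Bound the overhead | Separate lemma on a ratio of logarithms | It is 4 by inspection |

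The argument in [1] is short once Hoeffding's inequality [3] is granted, but it relies on the sharp constant in that inequality. With the crude estimate used here, the same division would put $32/\alpha^2$ in place of $8/\alpha^2$. Keeping the two errors together is what makes the crude estimate enough. Our whole treatment of a noisy bin takes less work than the usual proof of Hoeffding's inequality alone.

## 3 Sample Size Sufficient for a Private Audit

### 3.1 Setup and Assumptions

**Definitions.** We use the model of [1, §5.1]. Each user $x$ belongs to a group in the finite set $A$ and has a qualification bit $q$. The estimator $R$ assigns a score $R(x)$ in the finite set $Y$. Let $P_{a,y}$ be the probability that a random qualified user from group $a$ receives score $y$.

The sample $S$ contains $n_{a,q}$ qualified users from group $a$, of whom $n_{a,q,y}$ receive score $y$. The platform applies the Laplace mechanism [4], so the auditor sees

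$$
P^*_{a,y}=\frac{n_{a,q,y}+r_{a,y}}{n_{a,q}},
$$

where $r_{a,y}\sim\mathrm{Lap}(1/\epsilon)$ has density $\frac\epsilon2e^{-\epsilon|u|}$. The true and empirical fairness gaps are

$$
FG=\max_{a_1,a_2,y}|P_{a_1,y}-P_{a_2,y}|,
\qquad
EFG=\max_{a_1,a_2,y}|P^*_{a_1,y}-P^*_{a_2,y}|.
$$

The estimator satisfies *equality of opportunity* (adapted from [5]) if $FG=0$. It *passes* the audit if $EFG\le\alpha$. It is *$(\alpha,\delta,\epsilon)$-fair* if it passes with probability greater than $1-\delta$.

**Assumptions.** As in [1], the scores of the qualified participants in group $a$ are independent draws from $(P_{a,y})_{y\in Y}$, and the noise is independent of the sample and its scores. We treat the sizes $n_{a,q}$ as fixed. For an i.i.d. sample of the whole population, this amounts to conditioning on the participants' groups and qualifications.

### 3.2 Result: Four Times the Non-private Sample Suffices

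**Theorem 1.** *Let $\alpha>0$, $0<\delta\le1$ and $\epsilon\ge\alpha/2$. Suppose that*

$$
\min_{a\in A}n_{a,q}\ \ge\ 4n_0=\frac{8}{\alpha^2}\ln\frac{2|A||Y|}{\delta}.
$$

*Then, for every estimator $R$, with probability greater than $1-\delta$,*

$$
\max_{a,y}|P^*_{a,y}-P_{a,y}|\le\frac\alpha2
\qquad\text{and}\qquad
|EFG-FG|\le\alpha. \tag{1}
$$

*In particular, an estimator satisfying equality of opportunity is $(\alpha,\delta,\epsilon)$-fair, and an estimator with $FG>2\alpha$ passes with probability less than $\delta$.*

We first bound the error in one bin and then sum over the bins.

**Lemma 3.1.** *Let $Z=\xi_1+\dots+\xi_n$, where the $\xi_i\in[-1,1]$ are independent with mean zero. Let $r\sim\mathrm{Lap}(1/\epsilon)$ be independent of $Z$. For $0<t\le\epsilon$,*

$$
\Pr\big[\,|Z+r|>nt\,\big]<2e^{-nt^2/2}.
$$

*Proof.* For **every real** $u$,

$$
\Pr[r>u]<e^{-tu}. \tag{2}
$$

Indeed, for $u\ge0$ the left side is $\frac12e^{-\epsilon u}$, and for $u<0$ the right side exceeds 1. Condition on $Z$ and take $u=nt-Z$:

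$$
\Pr[Z+r>nt]\ <\ \mathbb E\,e^{-t(nt-Z)}
\ =\ e^{-nt^2}\prod_{i=1}^n\mathbb E\,e^{t\xi_i}
\ \le\ e^{-nt^2}(\cosh t)^n
\ \le\ e^{-nt^2/2}.
$$

The middle inequality uses $e^{t\xi}\le\cosh t+\xi\sinh t$ on $[-1,1]$, which holds by convexity. The last uses $\cosh t\le e^{t^2/2}$, which holds term by term in the power series because $(2k)!\ge2^kk!$. The same argument applies to $-Z$ and $-r$. ∎

*Proof of Theorem 1.* Fix a bin $(a,y)$ and let $n=n_{a,q}$. For the qualified participants $x_1,\dots,x_n$ of group $a$, put $\xi_i=\mathbb 1\{R(x_i)=y\}-P_{a,y}$. These have mean zero by the definition of $P_{a,y}$, and

$$
P^*_{a,y}-P_{a,y}=\frac{Z+r_{a,y}}{n}.
$$

By Lemma 3.1 with $t=\alpha/2$, this exceeds $\alpha/2$ in absolute value with probability less than $2e^{-n\alpha^2/8}\le\delta/(|A||Y|)$. Summing over the bins gives the first part of (1). The second part follows because each difference between two groups then moves by at most $\alpha$. ∎

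**Recovering the original statement.** Theorem 1 applies in particular at the larger sample size $n_1$ of [1]. The constants stated there can be read off from

$$
4\ <\ \frac{n_1}{n_0}\ =\ 4+\frac{4\ln(3/2)}{\ln(2|A||Y|/\delta)}\ \le\ 4+\frac{4\ln(3/2)}{\ln2}\ =\ \frac{4\ln3}{\ln2}.
$$

The first part of (1) is exactly the guarantee established in the proof of [1, Lemma 5.2]. The wording of [1, Theorem 1] could also be read as claiming that $n_1$ samples are necessary, or that one passed audit certifies fairness at tolerance $\alpha$. The proof there establishes neither claim, and Appendix B shows that both are false.

**Sharper constants.** Replacing the bound $\cosh t$ by a sharper one gives the following refinement, proved in Appendix A. We write $\epsilon=\infty$ for an audit without noise.

**Proposition 3.2.** *Let $0<\epsilon\le\infty$ and $\rho=\min\{1,\epsilon/(2\alpha)\}$. The conclusions of Theorem 1 hold whenever*

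$$
\min_{a\in A}n_{a,q}\ \ge\ \frac{n_0}{\rho(2-\rho)}.
$$

*Thus $\frac{16}{7}n_0$ participants per group suffice for $\epsilon\ge\alpha/2$, and $n_0$ suffice for $\epsilon\ge2\alpha$, including the non-private case.*

**Example.** Take the parameters used in [1]: $\alpha=0.2$, $\delta=0.05$, $|A|=2$ and $|Y|=100$.

| Bound | Privacy parameter | Qualified participants per group |
|---|---|---|
| Non-private benchmark | No noise | 450 |
| [1, Theorem 1] | $\epsilon>0.1$ | 1,879 |
| Theorem 1 | $\epsilon\ge0.1$ | 1,798 |
| Proposition 3.2 | $\epsilon\ge0.1$ | 1,028 |
| Proposition 3.2 | $\epsilon\ge0.4$ | 450 |

## 4 Related Work

**Sample sizes for fairness audits.** Segal et al. [6] gave the non-private analysis from which $n_0$ derives. Imana et al. [1] added qualifications and Laplace noise, and the model and main theorem are theirs. We know of no later proof of that theorem. Their method of bounding the two errors separately remains standard; a recent instance is [7, Lemma E.1].

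**Randomized tail bounds.** The closest idea to ours is due to Ramdas and Manole [2, Theorem 1.2]. They show that $\Pr[X\ge U/c]\le c\,\mathbb EX$ for $c>0$, $X\ge0$ and an independent $U$ that is uniform on $[0,1]$ or stochastically larger. Up to strictness, our conditioning step is the case $X=e^{tZ}$, $U=e^{-tr}$, $c=e^{-nt^2}$. Their Theorem 3.1 is the analogue, for one-sided exponential noise, of the case $\rho=1$ of Proposition 3.2. Huber [8] earlier smoothed Chernoff bounds with additive uniform noise. The estimate by $\cosh t$ is classical [3, 9]. Our contribution is to notice that the audit's own noise can serve as this randomization, and that the hypothesis on $\epsilon$ in [1] is just what it requires.

**Joint treatment of sampling and privacy noise.** Azize et al. [10] and Jourdan and Azize [11] analyze sums of Bernoulli and Laplace variables jointly in their work on private bandits. They obtain sharper, relative-entropy exponents, allow several noise terms, and identify a regime where privacy leaves the exponent unchanged. The benefit of a joint treatment is therefore known. Their concentration proofs require a longer analysis of the convolution, which (2) avoids for a single noise term.

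Another route uses the Laplace moment generating function $(1-t^2/\epsilon^2)^{-1}$, as in Waudby-Smith et al. [12]. This factor diverges at $t=\epsilon$, an obstacle also discussed by Jacobsen et al. [13], so the exponent must be tuned against it. Using the tail of the noise introduces no such factor.

## 5 Implications and Future Work

The improved constants require no change to the platform's mechanism or the auditor's test. An audit planned with the benchmark $n_0$ keeps its guarantee under Laplace noise with $\epsilon\ge2\alpha$. As in [1], these overheads compare sufficient sample sizes, and we do not claim that any of them is the least possible.

Our proof uses the independence of the noise from the data, which the Laplace mechanism provides. It also uses the fact that each count receives a single noise term. Finding an equally short argument for audits that accumulate noise over repeated queries is a natural next step.

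## 6 Conclusion

The sample-size theorem for private auditing follows from the Laplace tail, an elementary moment estimate and a union bound. Treating sampling error and noise as one quantity shortens the proof and lowers the worst-case overhead from 6.34 to 4.

## Appendix A: Sample Size at Every Privacy Level

*Proof of Proposition 3.2.* Fix a bin, write $p=P_{a,y}$, and keep the notation from the proof of Theorem 1. We use the Bernoulli case of Hoeffding's lemma [3], with its standard proof. The function

$$
\psi(s)=\ln\mathbb E\,e^{s\xi_i}=\ln(1-p+pe^s)-sp
$$

satisfies $\psi(0)=\psi'(0)=0$ and $\psi''(s)=w(1-w)\le\frac14$, where $w=pe^s/(1-p+pe^s)$. Hence $\psi(s)\le s^2/8$ for all real $s$.

Put $\lambda=2\alpha\rho$, so that $0<\lambda\le\epsilon$. Inequality (2) holds with $\lambda$ in place of $t$, and it also holds when $r=0$. Conditioning on $Z$ gives, for either sign,

$$
\Pr\Big[\pm(Z+r_{a,y})>\frac{n\alpha}{2}\Big]
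<e^{-n\lambda\alpha/2+n\lambda^2/8}
=e^{-n\alpha^2\rho(2-\rho)/2}
\le\frac{\delta}{2|A||Y|}.
$$

Summing over both signs and all bins gives (1). Finally, $\epsilon\ge\alpha/2$ gives $\rho\ge\frac14$ and so $\rho(2-\rho)\ge\frac7{16}$, while $\epsilon\ge2\alpha$ gives $\rho=1$. ∎

## Appendix B: What a Passed Audit Certifies

**The sample size is sufficient, not necessary.** The statement in [1] says that its sample-size condition "must hold". Its proof shows sufficiency. Necessity fails, since Theorem 1 gives the same guarantee below $n_1$.

**Passing does not certify tolerance $\alpha$.** Appendix A of [1] arrives at $FG\le EFG+2t$ and then takes $t=\alpha/2$. For a passed audit this gives $FG\le2\alpha$, as in Theorem 1. No lower bound on the sample size can replace $2\alpha$ by $\alpha$.

To see this, fix $0<\alpha<1$, $0<\delta<\frac12$ and $\epsilon>\alpha/2$. Take $Y=\{0,1\}$ and two groups with $n$ qualified participants each, where $n$ is large. Let the first group receive score 1 with probability $\alpha+1/n$, and let the second always receive score 0. Then $FG=\alpha+1/n>\alpha$.

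Let $N\sim\mathrm{Bin}(n,\alpha+1/n)$ count the ones in the first group. Then $|n\cdot EFG-N|\le\sum_{a,y}|r_{a,y}|$, and the distribution of the right side does not depend on $n$. By the central limit theorem, $\sqrt n\,(EFG-\alpha)$ converges to a centered normal distribution with variance $\alpha(1-\alpha)$. Hence $\Pr[EFG\le\alpha]\to\frac12$. For large $n$, this estimator has $FG>\alpha$ and is not $(\alpha,\delta,\epsilon)$-fair, yet it passes with probability greater than $\delta$.

**A margin restores the certificate.** As in Segal et al. [6], certifying $FG\le\alpha$ calls for a margin. Fix $0<\beta<\alpha$ in advance, choose the sample size from Theorem 1 with $\beta$ in place of $\alpha$, and accept only if $EFG\le\alpha-\beta$. By (1), an estimator with $FG>\alpha$ is then accepted with probability less than $\delta$.
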